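# Local controllability does not imply global controllability on Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected finite-dimensional manifold, a smooth control system whose attainable sets are all open is controllable. We construct a smooth system on a separable Hilbert space for which this fails. We also construct a Lipschitz system for which it fails even though nearby states can always be reached by trajectories that stay nearby. Two positive results for locally Lipschitz systems limit what such examples can do. Local controllability implies controllability for real-analytic systems on separable Banach spaces (under a continuity assumption on the derivative if measurable controls are allowed). Small-time local controllability with a bounded control set implies controllability on every Banach space.

**Keywords:** local controllability, controllability, infinite-dimensional systems, invariant sets

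## 1. Introduction

Let $M$ be a connected open subset of a real Banach space $X$, and let $U$ be a subset of a second Banach space. We consider the system
$$\dot x=F(x,u(t)),\qquad x\in M,\quad u(t)\in U. \tag{C}$$
Throughout, $F:M\times U\to X$ is continuous and satisfies the following condition.

**(H)** For every $x\in M$ and every bounded $U'\subset U$ there are a neighborhood $V$ of $x$ and a constant $C>0$ such that $\|F(y,u)\|\le C$ and $\|F(y,u)-F(z,u)\|\le C\|y-z\|$ for all $y,z\in V$ and $u\in U'$.

Admissible controls are either the piecewise constant ones or the bounded strongly measurable ones. Our statements hold for both choices. Solutions are unique forward and backward in time, and $\phi(\cdot,x,u)$ denotes the one that starts at $x$. The *attainable set* $\mathcal A_x$ consists of all points $\phi(T,x,u)$ with $T\ge0$ and $u$ admissible. The system is *locally controllable* if $x\in\operatorname{Int}\mathcal A_x$ for all $x$, and *controllable* if $\mathcal A_x=M$ for all $x$.

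Local controllability has three standard strengthenings. One may ask that a neighborhood of $x$ be reached in arbitrarily small time (ST), or without leaving an arbitrarily small neighborhood of $x$ (L), or both (STL). Precise definitions are in Section 2.

Boscain, Cannarsa, Franceschi and Sigalotti [BCFS23] prove that a smooth locally controllable system on a connected finite-dimensional manifold is controllable. The statement involves no rank condition and no compactness. The proof, however, builds submanifolds of increasing dimension, and stops only because $\dim M$ is finite. Our main result is that this use of the dimension cannot be avoided.

**Theorem 1.** *There is a system (C) on a separable Hilbert space $M=H$ with the following properties. The set $U$ is a bounded closed convex subset of a separable Hilbert space. The map $F$ is $C^\infty$ and linear in $u$, and it is bounded on $H\times U$ together with each of its derivatives. For some nonempty closed nowhere dense set $K\subset H$,*
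$$\mathcal A_x=H\quad\text{if }x\in K,\qquad\qquad \mathcal A_x=H\setminus K\quad\text{if }x\notin K. \tag{1}$$
*In particular, the system is locally controllable and not controllable. If $U$ is replaced by the cone $\mathbb R_+U$, the system becomes ST-locally controllable and is still not controllable.*

In finite dimension, L-local controllability is the easier case, since Krener's argument applies to it directly [BCFS23, Appendix A]. For Lipschitz systems on Hilbert space, even STL-local controllability is insufficient.

**Theorem 2.** *There is a system (C) on a separable Hilbert space that is L-locally controllable and not controllable. Its control set $U$ is a bounded closed convex subset of a Banach space, and $F$ is linear in $u$, bounded and globally Lipschitz on $M\times U$. If $U$ is replaced by $\mathbb R_+U$, the system becomes STL-locally controllable and is still not controllable.*

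The next two theorems show that Theorem 1 is sharp in two respects. First, its vector fields cannot be made analytic or bracket generating. Put $\mathcal F=\{F(\cdot,u)\mid u\in U\}$. When these fields are smooth, let $\operatorname{Lie}\mathcal F$ be the Lie algebra that they generate, and set
$$L(x)=\operatorname{cl}\{Y(x)\mid Y\in\operatorname{Lie}\mathcal F\}\subset X .$$

**Theorem 3.** *Let $X$ be separable. Assume either that the fields of $\mathcal F$ are real analytic, or that they are $C^\infty$ and $L(x)=X$ for all $x\in M$. If measurable controls are admitted, assume also that $D_xF$ is continuous on $M\times U$. Then local controllability of (C) implies controllability.*

Second, the small-time statements in Theorems 1 and 2 require an unbounded control set.

**Theorem 4.** *Let $X$ be any Banach space and let $U$ be bounded. Then ST-local controllability of (C) implies controllability.*

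Table 1 collects these results. One case remains open: we do not know whether Theorem 2 holds with a smooth $F$.

| Hypothesis | Lipschitz | $C^\infty$ | Analytic |
|---|---|---|---|
| Local controllability; or ST with $U$ unbounded | no (Thm. 1) | no (Thm. 1) | yes (Thm. 3) |
| L; or STL with $U$ unbounded | no (Thm. 2) | open | yes (Thm. 3) |
| ST or STL with $U$ bounded | yes (Thm. 4) | yes (Thm. 4) | yes (Thm. 4) |

*Table 1. Whether the hypothesis implies controllability on a separable infinite-dimensional Hilbert space, under (H). The last column is under the assumptions of Theorem 3.*

### Key steps of the proofs

If (C) is locally controllable, the complement of an attainable set is closed and cannot be entered. We therefore look for a closed set that can be left but not entered, and whose points can all be steered to one another. We build it in reversed time.

Let $H=\mathbb C\times\ell^2(\mathbb Z;\mathbb R)$, seen as a real Hilbert space. Let $N\subset H$ be the product of the unit circle and the unit sphere.

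**Lemma 5.** *There are a nonempty closed set $K\subset N$, a bounded closed convex set $U_0\ni0$ in a separable Hilbert space, and a system*
$$\dot x=G(x,u),\qquad x\in H,\quad u\in U_0, \tag{G}$$
*such that $G$ is smooth, linear in $u$, and bounded on $H\times U_0$ together with each of its derivatives, and the following hold.*

1. *Trajectories starting in $N$ stay in $N$, and trajectories starting in $K$ stay in $K$.*
2. *There are Borel maps $u_1,u_2,u_3:K\times K\to U_0$ such that the constant controls $u_1(p,q)$, $u_2(p,q)$, $u_3(p,q)$, applied in turn for one unit of time each, steer $p$ to $q$.*
3. *Some point $p_*\in N\setminus K$ is steered into $K$ by a constant control in unit time.*

The set $K$ lies over a circle, which serves as a clock. During the first half of a turn, an equatorial sphere thickens until it fills a sphere with one more dimension. During the second half, the shift carries the larger sphere back onto its equator. Each turn thus adds a dimension, as does each step of the induction in [BCFS23], and yet the set closes up. Theorem 1 follows by reversing time and adding controls that vanish on $K$.

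The loops in Lemma 5 are large. To make them small, we replace $H$ by $L^2([0,1];H)$ and run them on one short subinterval of $[0,1]$ at a time. This gives Theorem 2.

For the positive results we show that a closed set that cannot be entered cannot be left either. We use the contingent cone
$$T_K(y)=\Big\{v\in X\ \Big|\ \liminf_{h\downarrow0}h^{-1}\operatorname{dist}(y+hv,K)=0\Big\}.$$
The following lemma takes the place of Krener's theorem [Kre74].

**Lemma 6.** *Let $X$ be separable and let the fields of $\mathcal F$ be smooth. Let $K$ be closed in $M$, and suppose that every trajectory of (C) ending in $K$ starts in $K$. Then $L(z)\subset T_K(z)$ for all $z$ in a dense subset of $K$.*

The finite-dimensional theorem goes back to Kupka and Sallet [KS83] for compact manifolds and to Grasse [Gra85, Gra95] in general. The small-time version had been asked for in [BS83]. The closest infinite-dimensional results known to us are the Chow–Rashevskii theorems of [KM12, KL14]. They also study flow-invariant closed sets, and they derive approximate controllability of symmetric systems from a bracket condition. We know of no earlier example of the kind given in Theorems 1 and 2.

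Several ingredients are classical. Absorbing a dimension by a shift is Hilbert's hotel, which was recently used, by a different construction, against symplectic non-squeezing [Abb26]. Changing a function on one short interval at a time is the device of Hartman and Mycielski [HM58]. The proof of Lemma 6 combines an enlargement argument in the style of Jurdjevic and Kupka [JK81] with the category argument behind Choquet's contingent–paratingent theorem [Cho48]. The invariance of $L$ under analytic flows is as in Nagano's theorem [Nag66].

## 2. The local forms of controllability in infinite dimension

For $T>0$ and a neighborhood $\Omega$ of $x$, let $\mathcal A_{x,\Omega}^{\le T}$ be the set of endpoints of trajectories that start at $x$, stay in $\Omega$, and have duration in $(0,T]$. We omit $T$ or $\Omega$ when the corresponding constraint is absent. Following [BCFS23], we call (C)

- *ST-locally controllable* if $x\in\operatorname{Int}\mathcal A_x^{\le T}$ for all $x$ and $T$;
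- *L-locally controllable* if $x\in\operatorname{Int}\mathcal A_{x,\Omega}$ for all $x$ and $\Omega$;
- *STL-locally controllable* if $x\in\operatorname{Int}\mathcal A_{x,\Omega}^{\le T}$ for all $x$, $T$ and $\Omega$.

**Remark 7.** Suppose that $F$ is linear in $u$, that $U$ is convex and contains $0$, and that every bounded subset of $\mathbb R_+U$ lies in a multiple of $U$. Then the trajectories with control set $\mathbb R_+U$ are the trajectories with control set $U$, rescaled linearly in time. Passing to the cone therefore leaves $\mathcal A_x$ and $\mathcal A_{x,\Omega}$ unchanged, and makes each of their points reachable in any prescribed positive time. It turns local controllability into ST-local controllability, and L- into STL-local controllability.

**Remark 8.** Infinite-dimensional control sets are natural here. Suppose that $\dim X=\infty$ and that $U$ is a closed subset of $\mathbb R^m$. Then the set attainable by piecewise constant controls is $\sigma$-compact, so its interior is empty. This is the obstruction of Ball, Marsden and Slemrod [BMS82].

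**Remark 9.** The proof in [BCFS23] has two steps: attainable sets are dense, and reachability is symmetric. The first uses only connectedness and continuity of flows, so it remains valid here. This explains why $K$ is nowhere dense in Theorem 1. Formula (1) shows that the second step fails.

## 3. Proofs

### 3.1. Preliminaries

We write $e^{tf}$ for the local flow of a vector field $f$. Suppose that $z=\phi(T,y,u)$. Solving (C) backward from time $T$ to time $0$ defines a Lipschitz map $g$ near $z$, with $g(z)=y$. We call it the *backward map* of $u$.

A bounded measurable control $u$ is the almost everywhere limit of a bounded sequence of piecewise constant $U$-valued controls $u_n$. By Gronwall's lemma and dominated convergence, the corresponding trajectories converge uniformly, whether their initial point or their final point is fixed.

If $D_xF$ exists and is continuous on $M\times U$, then $g$ is $C^1$ with invertible differential. The same argument, applied to the variational equation, shows that the backward maps $g_n$ of $u_n$ satisfy
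$$g_n(z)\to y,\qquad Dg_n(z)\to Dg(z)\ \text{ in operator norm}. \tag{2}$$

A set $K$ is *forward invariant* if every trajectory starting in $K$ ends in $K$. It is *backward invariant* if every trajectory ending in $K$ starts in $K$. When $K$ is closed in $M$, the approximation above shows that both properties need only be checked for constant controls.

We use the Banach space form of Nagumo's theorem, due to Brezis and Martin [Bre70, Mar73].

**Invariance theorem.** *Let $K$ be closed in $M$ and let $f:M\to X$ be locally Lipschitz. If $f(y)\in T_K(y)$ for all $y\in K$, then $e^{tf}(y)\in K$ for all $y\in K$ and all $t\ge0$ for which it is defined.*

The next lemma is common to both positive results.

**Lemma 10.** *Let (C) be locally controllable. Suppose that $f(y)\in T_K(y)$ whenever $K$ is closed in $M$ and backward invariant, $y\in K$ and $f\in\mathcal F$. Then (C) is controllable.*

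*Proof.* Fix $x\in M$. If $y\in\mathcal A_x$ then $\mathcal A_y\subset\mathcal A_x$. Hence $\mathcal A_x$ is open, and $K=M\setminus\mathcal A_x$ is closed and backward invariant. By the invariance theorem, $K$ is also forward invariant. It therefore contains the neighborhood $\mathcal A_y$ of each of its points $y$, so it is open. Since $M$ is connected and $x\notin K$, the set $K$ is empty. ∎

The following one is common to both examples.

**Lemma 11.** *Let $\dot x=G(x,u)$, $u\in U_0$, be a system on a Hilbert space with closed unit ball $\bar B$. Assume that $G$ is bounded and Lipschitz, that $0\in U_0$, and that $G(\cdot,0)=0$. Let $K$ be closed and forward invariant for this system, and let $\rho\ge0$ be a bounded Lipschitz function with zero set $K$. Define (C) by*
$$F(x,(u,w))=-G(x,u)+\rho(x)w,\qquad U=U_0\times\bar B. \tag{3}$$
*Then:*

1. *every trajectory of $G$, run backward, is a trajectory of (C);*
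2. *$K$ is backward invariant for (C);*
3. *every closed segment disjoint from $K$ is traversed by (C), in either direction, with a constant control.*

*Proof.* For the first claim take $w=0$. For the second, let $y\in K$ and let $(u,w)$ be constant. The curve $t\mapsto e^{tG(\cdot,u)}(y)$, $t\ge0$, stays in $K$, where $\rho$ vanishes. So it is the integral curve of $-F(\cdot,(u,w))$ through $y$. For the third, take $u=0$ and let $w$ be the unit vector along the segment. The speed $\rho$ is bounded below on the segment by a positive constant. ∎

### 3.2. A closed set that can be entered but not left

*Proof of Lemma 5.* **The system.** Let $(e_j)_{j\in\mathbb Z}$ be the standard basis of $\ell^2=\ell^2(\mathbb Z;\mathbb R)$, and let $Se_j=e_{j+1}$. There is a bounded skew-adjoint operator $A$ on $\ell^2$ with $e^A=S$. Indeed, Fourier series identify $\ell^2$ with the functions $h\in L^2((-\pi,\pi);\mathbb C)$ such that $h(-t)=\overline{h(t)}$. Then $S$ is multiplication by $e^{it}$, and we let $A$ be multiplication by $it$.

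Put
$$E=\operatorname{cl}\operatorname{span}\{e_j\mid j\ge1\},\qquad E'=E\oplus\mathbb Re_0,$$
and let $\Sigma\subset\Sigma'$ be the unit spheres of these spaces. Thus $\Sigma$ is an equator of $\Sigma'$, and $S\Sigma'=\Sigma$. For $v\in E$ define the skew-adjoint operator
$$R_v\xi=\langle v,\xi\rangle e_0-\langle e_0,\xi\rangle v .$$
It preserves $E'$ and has norm $\|v\|$. For $\nu\in\Sigma$, the map $e^{sR_\nu}$ rotates the plane $\operatorname{span}\{\nu,e_0\}$ by the angle $s$ and fixes its orthogonal complement. In particular $e^{sR_\nu}\nu=\cos s\,\nu+\sin s\,e_0$.

Choose smooth nonnegative functions $a,b$ on $\mathbb R/\mathbb Z$, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, with integrals $\pi$ and $1$. For $\theta\in[0,1]$ put
$$\alpha(\theta)=\int_0^\theta a,\qquad\beta(\theta)=\int_0^\theta b .$$
Let
$$U_0=\{(\lambda,v)\in\mathbb R\times E\mid\|v\|\le\lambda\le1\}. \tag{4}$$
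Fix a smooth function $\chi$ supported in $(\frac12,2)$ with $\chi(1)=1$. For $(c,\xi)\in H$ with $c=|c|e^{2\pi i\theta}$, set
$$G\big((c,\xi),(\lambda,v)\big)=\chi(|c|^2)\,\chi(\|\xi\|^2)\,\big(2\pi i\lambda c,\ a(\theta)R_v\xi+\lambda b(\theta)A\xi\big).$$
This map is smooth and linear in $(\lambda,v)$. Because of the cutoffs, it is bounded on $H\times U_0$ together with each of its derivatives.

Since $R_v$ and $A$ are skew-adjoint, $N$ is invariant. We write its points as $(\theta,\xi)$ with $\theta\in\mathbb R/\mathbb Z$. On $N$ the system reads
$$\dot\theta=\lambda,\qquad\dot\xi=a(\theta)R_v\xi+\lambda b(\theta)A\xi .$$
In particular, let $\lambda\in[0,1]$ and $\|v\|\le1$. The constant control $(\lambda,\lambda v)$, applied for one unit of time, steers
$$(0,\eta)\quad\text{to}\quad\big(\lambda,\ e^{\beta(\lambda)A}e^{\alpha(\lambda)R_v}\eta\big). \tag{5}$$

**The set.** For $\xi\in\Sigma'$ let $\operatorname{lat}\xi=\arcsin|\langle\xi,e_0\rangle|$. This is the spherical distance from $\xi$ to $\Sigma$. Define
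$$K_\theta=e^{\beta(\theta)A}\{\xi\in\Sigma'\mid\operatorname{lat}\xi\le\alpha(\theta)\},\qquad\theta\in[0,1].$$
We have $K_0=\Sigma$ and $K_1=S\Sigma'=\Sigma$. So $K_\theta$ depends only on $\theta$ modulo $1$, and we can set
$$K=\{(\theta,\xi)\in N\mid\xi\in K_\theta\}.$$
This set is closed, because $[0,1]$ is compact and $\alpha(\theta)$ and $e^{-\beta(\theta)A}$ are continuous in $\theta$.

**Property 1.** Consider a trajectory starting in $K$, with constant control $(\lambda,v)$. If $\lambda=0$, then $v=0$ and nothing moves. Otherwise $\theta$ increases, and we treat the two halves of a turn separately.

While $\theta\in[0,\frac12]$, we have $b=\beta=0$. The point $\xi$ moves in $\Sigma'$ with speed at most
$$a(\theta)\|v\|\le a(\theta)\lambda=\tfrac{d}{dt}\alpha(\theta).$$
Hence the inequality $\operatorname{lat}\xi\le\alpha(\theta)$ is preserved.

While $\theta\in[\frac12,1]$, we have $a=0$ and $K_\theta=e^{\beta(\theta)A}\Sigma'$. The vector $e^{-\beta(\theta)A}\xi$ is constant, so $\xi$ stays in $K_\theta$.

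**Property 2.** Let $p=(\theta,\xi)$ and $q=(\theta',\xi')$ lie in $K$, with $\theta,\theta'\in[0,1)$. The control $u_1=(1-\theta,0)$ steers $p$ to a point $(0,\eta)$. By Property 1, $\eta\in\Sigma$.

We next choose the last control. Write
$$e^{-\beta(\theta')A}\xi'=\cos s\,\nu+\sin s\,e_0,\qquad\nu\in\Sigma,\quad|s|\le\tfrac\pi2,$$
with $\nu=e_1$ if $\cos s=0$. Since $q\in K$, we have $|s|\le\alpha(\theta')$. Put $v=s\nu/\alpha(\theta')$, or $v=0$ if $\alpha(\theta')=0$. By (5), the control $u_3=(\theta',\theta'v)$ steers $(0,\nu)$ to $q$.

It remains to steer $(0,\eta)$ to $(0,\nu)$. Let $\zeta=S^{-1}\nu\in\Sigma'$. Let $\mu\in\Sigma$ be the normalized orthogonal projection of $\zeta-\eta$ on $E$, or $\mu=e_1$ if this projection vanishes. Then $\zeta-\eta$ lies in the plane $P=\operatorname{span}\{\mu,e_0\}$. The unit vectors $\eta$ and $\zeta$ have the same projection on $P^\perp$, so their projections on $P$ have the same norm. Hence $e^{rR_\mu}\eta=\zeta$ for some $r\in(-\pi,\pi]$. This $r$ is unique unless the projections on $P$ vanish, in which case we take $r=0$. By (5), the control $u_2=(1,r\mu/\pi)$ steers $(0,\eta)$ to $(0,S\zeta)=(0,\nu)$.

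All these choices are Borel functions of $(p,q)$.

**Property 3.** The point $p_*=(0,e_0)$ lies in $N\setminus K$. By (5), the control $(1,0)$ steers it to $(0,e_1)\in K$. ∎

### 3.3. The smooth example

*Proof of Theorem 1.* Take $G$, $U_0$ and $K$ from Lemma 5. Since $H$ is separable, $H\setminus K$ is a countable union of open balls $B(x_n,r_n)$ with $r_n\le1$. Let $\psi$ be smooth, positive on $[0,1)$ and zero on $[1,\infty)$. Set
$$\rho(x)=\sum_{n\ge1}2^{-n}r_n^{\,n}\,\psi\big(\|x-x_n\|^2/r_n^2\big). \tag{6}$$
The $k$-th derivative of the $n$-th term is bounded by $C_k2^{-n}r_n^{\,n-k}$, which is summable in $n$. So $\rho$ is smooth, it is bounded together with each of its derivatives, and its zero set is $K$. Define $F$ and $U$ by (3). They have the stated regularity.

Every point $(c,\xi)\notin K$ is joined to the origin by a polygonal path that avoids $K$:

- If $|c|\ne1$, shrink first $\xi$ and then $c$ to zero. This path avoids $N$.
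- If $\|\xi\|\ne1$, shrink them in the opposite order.
- If $(c,\xi)\in N\setminus K$, first leave $N$ along a short radial segment.

By parts 2 and 3 of Lemma 11, it follows that $\mathcal A_x=H\setminus K$ for $x\notin K$.

Now let $x\in K$. By Lemma 5, system (G) steers every point of $K\cup\{p_*\}$ to $x$ with a piecewise constant control. By part 1 of Lemma 11, $\mathcal A_x$ contains $K$ and $p_*$. It therefore also contains $\mathcal A_{p_*}=H\setminus K$. This proves (1).

By (4), every bounded subset of $\mathbb R_+U$ lies in a multiple of $U$. The last assertion follows from Remark 7. ∎

### 3.4. Making the loops small

*Proof of Theorem 2.* With $G$, $U_0$ and $K$ as in Lemma 5, define
$$\mathbf H=L^2([0,1];H),\qquad\mathbf K=\{x\in\mathbf H\mid x(\omega)\in K\text{ for a.e. }\omega\},$$
$$\mathbf U_0=\{u\in L^\infty([0,1];\mathbb R\times E)\mid u(\omega)\in U_0\text{ for a.e. }\omega\},$$
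$$\mathbf G(x,u)(\omega)=G(x(\omega),u(\omega)).$$
The map $\mathbf G$ is linear in $u$, and it is bounded and Lipschitz on $\mathbf H\times\mathbf U_0$. The set $\mathbf K$ is nonempty, closed and different from $\mathbf H$.

Let $u\in\mathbf U_0$ be a constant control. By Fubini's theorem and uniqueness, the trajectory of $\mathbf G$ starting at $x$ is
$$t\mapsto\big(\omega\mapsto e^{tG(\cdot,u(\omega))}(x(\omega))\big).$$
Hence $\mathbf K$ is forward invariant for $\mathbf G$. Define (C) on $\mathbf H$ by applying Lemma 11 to $\mathbf G$, $\mathbf K$ and $\rho=\min\{1,\operatorname{dist}(\cdot,\mathbf K)\}$. Then $\mathbf K$ is backward invariant for (C), so (C) is not controllable.

If $x\notin\mathbf K$, then $\mathcal A_{x,B}=B$ for every sufficiently small open ball $B$ centered at $x$, by part 3 of Lemma 11. For $x\in\mathbf K$ the same equality holds for every open ball centered at $x$, by the following claim. This gives L-local controllability.

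*Claim. Let $x\in\mathbf K$, $y\in\mathbf H$ and $\varepsilon>0$. A piecewise constant control steers (C) from $x$ to $y$ within distance $\|y-x\|+\varepsilon$ of $x$.*

In both cases below we use that the diameter of $N$ is less than $3$.

Suppose first that $y\in\mathbf K$. Divide $[0,1]$ into intervals $I_1,\dots,I_n$ of length $1/n$, where $3/\sqrt n<\varepsilon$. Let $x_k$ be equal to $y$ on $I_1\cup\dots\cup I_k$ and to $x$ elsewhere, so that $x_0=x$ and $x_n=y$. The three functions
$$\omega\mapsto\mathbf 1_{I_k}(\omega)\,u_i\big(y(\omega),x(\omega)\big),\qquad i=1,2,3,$$
are measurable and belong to $\mathbf U_0$. Applied in turn to $\mathbf G$, they steer $x_k$ to $x_{k-1}$. Every intermediate state agrees with $x_k$ outside $I_k$ and takes its values in $N$. Its distance from $x$ is therefore at most $\|y-x\|+3/\sqrt n$. Running these trajectories backward for $k=1,\dots,n$ proves the claim in this case.

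Suppose now that $y\notin\mathbf K$. Choose an interval $I\subset[0,1]$ of positive length, so short that $3|I|^{1/2}<\varepsilon$ and that $y(\omega)\notin K$ on a set of positive measure outside $I$. Let $x'$ and $y'$ be obtained from $x$ and $y$ by replacing their values on $I$ with $p_*$.

Use Property 3 and then Property 2 of Lemma 5 on $I$, with zero control outside $I$. This steers $\mathbf G$ from $x'$ to $x$ within distance $3|I|^{1/2}$ of $x$. Hence (C) can be steered from $x$ to $x'$ within the same distance.

The segment $[x',y']$ avoids $\mathbf K$, because its points are equal to $p_*$ on $I$. The segment $[y',y]$ avoids $\mathbf K$, because its points agree with $y$ outside $I$. So (C) can follow both segments. Their endpoints, and hence all their points, are within distance $\|y-x\|+3|I|^{1/2}$ of $x$. The claim is proved.

Finally, $\mathbf U_0$ carries the $L^\infty$ norm, so (4) shows that every bounded subset of $\mathbb R_+U$ lies in a multiple of $U$. Remark 7 gives the last assertion. ∎

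### 3.5. Tangent cones of backward invariant sets

*Proof of Lemma 6.* Let $\mathcal T$ be the closure in $M\times X$ of the set of pairs $(\gamma(0),\gamma'(0))$, where $\gamma$ ranges over the $C^1$ curves with values in $K$ that are defined on an open interval containing $0$. Constant curves give $K\times\{0\}\subset\mathcal T$. We first show that
$$\{p\}\times L(p)\subset\mathcal T\qquad\text{for every }p\in K. \tag{7}$$

Call a smooth vector field $Y$ *neutral* if
$$(p,v)\in\mathcal T\ \Longrightarrow\ (p,v+\sigma Y(p))\in\mathcal T\quad\text{for all }\sigma\in\mathbb R .$$
Neutral fields form a vector space.

Every $f\in\mathcal F$ is neutral. Indeed, let $\gamma$ be a curve as above, put $(p,v)=(\gamma(0),\gamma'(0))$, and let $t>0$ be small. By backward invariance, the curve $s\mapsto e^{-(t-\sigma s)f}(\gamma(s))$ lies in $K$ for $s$ near $0$. Writing $p_t=e^{-tf}(p)$, we obtain
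$$\big(p_t,\ De^{-tf}(p)v+\sigma f(p_t)\big)\in\mathcal T. \tag{8}$$
By continuity, (8) holds for every $(p,v)\in\mathcal T$ and all small $t>0$. Letting $t\downarrow0$ shows that $f$ is neutral.

Next let $f\in\mathcal F$, let $Y$ be neutral, and let $(p,v)\in\mathcal T$. Add $\frac\sigma tY(p)$ to $v$, apply the case $\sigma=0$ of (8), and subtract $\frac\sigma tY(p_t)$. Each of these operations stays in $\mathcal T$, so
$$\Big(p_t,\ De^{-tf}(p)v+\sigma\,\frac{De^{-tf}(p)Y(p)-Y(p_t)}{t}\Big)\in\mathcal T .$$
As $t\downarrow0$, this pair tends to $(p,v+\sigma[f,Y](p))$, where $[f,Y]=DY\,f-Df\,Y$. Hence $[f,Y]$ is neutral. Right-nested brackets of elements of $\mathcal F$ span $\operatorname{Lie}\mathcal F$, so every element of $\operatorname{Lie}\mathcal F$ is neutral. Taking $v=0$ and using that $\mathcal T$ is closed gives (7).

Now let $(v_j)$ be a dense sequence in $X$. For $j,n\ge1$, the set
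$$O_{j,n}=\{p\in K\mid\operatorname{dist}(p+hv_j,K)<h/n\ \text{ for some }h\in(0,1/n)\}$$
is open in $K$. Its boundary in $K$ is therefore closed and nowhere dense in $K$. The set $K$ is a Baire space, being closed in an open subset of $X$. So the points of $K$ that lie on none of these boundaries are dense in $K$.

Let $z$ be such a point, let $v\in L(z)$ and let $n\ge1$. Choose $j$ with $\|v_j-v\|<1/n$. By (7), there are $C^1$ curves $\gamma$ in $K$ with $\gamma(0)$ arbitrarily close to $z$ and $\|\gamma'(0)-v_j\|<1/n$. For each of them, $\gamma(0)\in O_{j,n}$. Thus $z$ lies in the closure of $O_{j,n}$, and hence in $O_{j,n}$ itself. It follows that $\operatorname{dist}(z+hv,K)<2h/n$ for some $h\in(0,1/n)$. Since $n$ is arbitrary, $v\in T_K(z)$. ∎

### 3.6. Conclusion in the analytic and bracket generating cases

*Proof of Theorem 3.* Let $z=\phi(T,y,u)$ and let $g$ be the backward map of $u$. It is $C^1$ near $z$, with invertible differential. We claim that
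$$L(y)\subset Dg(z)\,L(z). \tag{9}$$
This is clear if $L(z)=X$, so assume that the fields are analytic. For $f\in\mathcal F$ and $Y\in\operatorname{Lie}\mathcal F$, the function
$$W(t)=\big(De^{-tf}(z)\big)^{-1}\,Y\big(e^{-tf}(z)\big)$$
is analytic on its interval of definition, and
$$W^{(k)}(0)=(-1)^k\big((\operatorname{ad}f)^kY\big)(z)\in L(z)\qquad\text{for all }k\ge0 .$$
Every continuous linear functional that vanishes on $L(z)$ thus vanishes on $W(t)$ for all $t$. By the Hahn–Banach theorem, $W(t)\in L(z)$.

This proves (9) for constant controls, and by composition for piecewise constant ones. For a measurable control, the approximating maps satisfy $Dg_n(z)^{-1}Y(g_n(z))\in L(z)$. Passing to the limit with (2) gives (9).

Now let $K$ be closed in $M$ and backward invariant, and let $y\in K$. Since $\mathcal A_y$ is a neighborhood of $y$, Lemma 6 provides a point $z\in K\cap\mathcal A_y$ with $L(z)\subset T_K(z)$. Let $g$ be the backward map of a control steering $y$ to $z$. It sends a neighborhood of $z$ in $K$ into $K$, so $Dg(z)T_K(z)\subset T_K(y)$. For every $f\in\mathcal F$ we conclude that
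$$f(y)\in L(y)\subset Dg(z)L(z)\subset T_K(y).$$
By Lemma 10, the system is controllable. ∎

## Appendix A. A direct argument for small times and bounded controls

When $U$ is bounded, backward maps over short times are close to the identity in the Lipschitz sense. This replaces both Lemma 6 and the inclusion (9).

*Proof of Theorem 4.* We check the hypothesis of Lemma 10. Let $K$ be closed in $M$ and backward invariant, let $y\in K$ and let $f\in\mathcal F$. Choose $r,C>0$ such that the bounds in (H) hold on $B(y,3r)\subset M$ for all $u\in U$. Fix $\varepsilon\in(0,r/C)$. Forward and backward solutions issued from $B(y,r)$ exist for time $\varepsilon$ and stay in $B(y,2r)$.

The set $\mathcal A_y^{\le\varepsilon}$ is a neighborhood of $y$. It therefore contains $z=e^{-\delta f}(y)$ for some $\delta\in(0,\varepsilon)$. Let $g$ be the backward map of a control that steers $y$ to $z$ in time at most $\varepsilon$. Then $g$ is defined on $B(y,r)$, it maps $K\cap B(y,r)$ into $K$, and $g(z)=y$. By Gronwall's lemma, $g-\mathrm{id}$ is Lipschitz with constant $e^{C\varepsilon}-1$.

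For $0\le h<\delta$ put $z_h=e^{-(\delta-h)f}(y)$. These points lie in $K$, by backward invariance, and are within distance $C\varepsilon$ of $y$. Consequently
$$\|z_h-z\|\le Ch,\qquad\|z_h-z-hf(y)\|\le C^2\varepsilon h .$$
Since $g(z_h)\in K$ and $g(z)=y$, we obtain
$$\operatorname{dist}(y+hf(y),K)\le\|g(z_h)-g(z)-hf(y)\|\le\big(C(e^{C\varepsilon}-1)+C^2\varepsilon\big)\,h .$$
Divide by $h$, let $h\downarrow0$, and then let $\varepsilon\downarrow0$. This gives $f(y)\in T_K(y)$. ∎
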